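# How Many Coalition Sizes Can an Offline Dataset Miss? Tight Bounds for Nash Stability under Size-Dependent Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline coalition formation, a stable assignment of $n$ selfish agents to possibly overlapping coalitions must be inferred from past interactions. Cohen (2026) showed that, when utilities depend on coalition sizes, one uncovered size can force a duality gap of $1/2$. We determine how far this obstruction goes. Our agents share an action set that contains two disjoint actions, and each action joins at most $r$ coalitions.

Suppose that unlimited data cover every pair of agents at all but $m$ sizes of each coalition. We prove that the best worst-case gap of a mixed strategy is $\Theta(r\min\{n,(mn)^{2/3}\})$. Thus $o(\sqrt n)$ sizes may be missing at vanishing relative error, and $\sqrt n$ may not. The answer becomes $\Theta(rn)$ for pure strategies, $\Theta(r\min\{n,m\sqrt n\})$ for identical agents, and $\Theta(r\sqrt{mn})$ for correlated lotteries.

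For finite datasets, we introduce a coefficient that measures the coverage of *windows* of about $\sqrt\varepsilon$ consecutive sizes. For two disjoint coalitions, any known exchangeable exploration policy, and accuracies $(n\log n)^{4/5}\le\varepsilon\le n/80$, it determines the sample complexity up to a logarithmic factor and a constant factor in the gap. In this regime the best exploration policy needs $\tilde\Theta(n^3\varepsilon^{-5/2})$ samples.

## 1 Introduction

A hospital assigns nurses to care units, and a nurse may serve in several. How well two nurses work together depends on the unit and on its size: a pair that thrives in a team of ten may struggle in a team of fifty. The hospital wants a roster from which nobody wishes to transfer, and it can consult only old rosters and staff surveys. Such records have holes. Perhaps no unit has ever had exactly 37 members. Should the hospital care?

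Cohen [1] formalized this kind of problem as offline learning in *possibly overlapping coalition formation* (POCF) games. His *coalition size coverage* assumption asks that the dataset contain every size reachable by a unilateral deviation from some Nash stable outcome. His Theorem 2 supports this requirement with two six-agent games in which one such size is uncovered. Every algorithm has duality gap at least $1/2$ in one of them.

An agent who joins $r$ coalitions can have utility of order $rn$, so a constant lower bound leaves a wide range of possibilities. A missing size might be harmless in a large population, since a little randomization spreads a coalition's size over many values. On the other hand, the agents' incentives might pull the size back to the unobserved value. We find the exact balance between these effects.

**Contributions.** We study size-dependent utilities, as in the impossibility proofs of [1], with a common action set that contains two disjoint actions.

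We first suppose that unlimited data cover every pair of agents at all but $m\ge1$ sizes of each coalition. Theorems 1 and 2 give the best worst-case gap up to absolute constants.

| Output | Preferences | Optimal gap | Gap is $o(rn)$ when |
|---|---|---|---|
| Pure strategy | arbitrary or identical | $rn$ | never |
| Mixed strategy | arbitrary | $r\min\{n,(mn)^{2/3}\}$ | $m=o(\sqrt n)$ |
| Mixed strategy | identical | $r\min\{n,m\sqrt n\}$ | $m=o(\sqrt n)$ |
| Correlated lottery | arbitrary or identical | $r\sqrt{mn}$ | $m=o(n)$ |

For two disjoint coalitions and one missing size, Cohen's $1/2$ therefore improves to $\Omega(n^{2/3})$, even if everything else is covered. Under that coverage it cannot improve further. Games with identical agents, such as his, give only order $\sqrt n$.

We then ask what a *finite* dataset must cover, and define a *window coefficient*. For two disjoint coalitions and $(n\log n)^{4/5}\le\varepsilon\le n/80$, it lower-bounds the sample complexity under every exploration policy (Theorem 3). For every known exchangeable policy it gives an upper bound that matches up to a logarithm and a constant factor in the gap. The upper bound extends to overlapping coalitions (Theorem 4). In the two-coalition regime above, the optimal sample complexity is $\tilde\Theta(n^3\varepsilon^{-5/2})$. At a small constant relative accuracy this is $\tilde\Theta(\sqrt n)$, so almost all sizes go unobserved.

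The main lower bounds rest on one construction. It forces *every* approximately stable strategy to keep a coalition's size near a prescribed value, with variance of order at most the gap.

## 2 Related Works

POCF games extend additively separable hedonic games [2]. Their offline analysis in [1] builds on the unilateral coverage condition of Cui and Du [3]. Jiang et al. [4] introduced the analogous *one-unit deviation* coverage for congestion games. As in [1], their necessity argument uses a game of constant size. Other work relaxes or replaces unilateral coverage in general games [5, 6]. We are not aware of earlier tight bounds on the cost of unobserved sizes as the population grows.

Our algorithms use trembles, in the sense of Selten [7]. Goldberg and Turchetta [8] used trembles to smooth two-strategy anonymous games. They reach relative error $O(n^{-1/4})$ with $\tilde O(\sqrt n)$ *adaptive* all-players queries. Their lower bounds concern exact or well-supported equilibria, which do not allow trembles onto bad actions. Cheng, Diakonikolas and Stewart [9] developed this smoothing further and obtained simple equilibria with relative error $\tilde O(n^{-1/3})$ for a fixed number of strategies. The upper bound of our Theorem 1 adapts their idea. Our lower bound shows that no method handles missing sizes better.

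Daskalakis and Papadimitriou [10] built anonymous games with prescribed approximate equilibria to obtain lower bounds for oblivious algorithms. Our construction is in a similar spirit, but controls the law of a coalition's size, at relative errors as large as a constant.

Finally, dropping rarely sampled points from an importance-weighted estimate is familiar in off-policy evaluation [11]. Ma, Zhu, Jiao and Wainwright [12] showed that the resulting trade-off is minimax optimal for a *fixed* target policy. Our coefficient applies that trade-off to windows of sizes. The additional difficulty here is that the learner chooses the target distribution after seeing the data.

## 3 Preliminaries

There are $n$ agents and $k$ candidate coalitions. An action is a non-empty subset of $[k]$. A joint action $\mathbf a$ forms the coalitions $C_\ell=\{i:\ell\in a_i\}$. We assume the following throughout.

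**Assumption 1 (Voluntary Membership).** *All agents have the same action set $\mathcal A$, and it contains two disjoint actions $a',a''$.*

We discard coalitions that belong to no action. The *overlap* is $r=\max_{a\in\mathcal A}|a|$. A *two-coalition game* has $\mathcal A=\{\{1\},\{2\}\}$.

When $i$ and $j$ share coalition $\ell$ and it has size $\alpha$, both receive a random utility in $[-1,1]$ with unknown mean $d^\ell_{ij}(\alpha)=d^\ell_{ji}(\alpha)$. Agent $i$'s mean utility is
$$d_i(\mathbf a)=\sum_{\ell\in a_i}\ \sum_{j\in C_\ell\setminus\{i\}}d^\ell_{ij}(|C_\ell|).$$
Agents are *identical* if the means do not depend on $i,j$. Logarithms are natural, and constants in asymptotic notation are absolute.

**Remark 1 (Size Dependence).** The formal model of [1] writes the means without a size argument, while the games in its Theorems 2 and 4 are size-dependent. We follow those games. Without size dependence, observing each candidate coalition at size $n$ identifies every mean, and no other size is needed.

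### 3.1 Nash Stability

The *duality gap* of a distribution $\varphi$ over joint actions is
$$\mathrm{Gap}(\varphi)=\max_i\max_{a\in\mathcal A}\ \mathbb E_{\mathbf a\sim\varphi}\big[d_i(a,\mathbf a_{-i})-d_i(\mathbf a)\big]\le 2rn .$$
We call $\varphi$ a *mixed strategy* if it is a product distribution, a *pure strategy* if it is a point mass, and a *lottery* in general. A mixed strategy with gap at most $g$ is *$g$-Nash stable* ($g$-NS). A lottery with small gap is an approximate coarse correlated equilibrium.

For a mixed strategy, let $p_j^\ell$ be the probability that $j$ joins $\ell$. Let $S^\ell_{-i}$ count the members of $C_\ell$ other than $i$, and let $S^\ell_{-ij}$ count those other than $i,j$. Action $a$ gives agent $i$ expected utility $\sum_{\ell\in a}u_i^\ell$, where
$$u_i^\ell=\sum_{j\ne i}p_j^\ell\ \mathbb E\big[d_{ij}^\ell(S^\ell_{-ij}+2)\big].\tag{1}$$

### 3.2 Offline Learning

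A dataset has $M$ independent samples. Each consists of a joint action drawn from an *exploration policy* $\rho$ and the realized utilities of all pairs in each coalition. This is the semi-bandit feedback of [1]. The policy is *exchangeable* if it is invariant under permutations of the agents.

Cohen takes the utilities within a sample to be independent. Our upper bounds do not need this. Except for one marked extension, our lower bounds use deterministic utilities, which satisfy it. They also hold under bandit feedback, which reveals less.

### 3.3 Trembling Equilibria

> **Algorithm 1 (Trembling Equilibrium).**
> **Input:** estimates $\hat d^\ell_{ij}(\alpha)$, a strategy $\nu\in\Delta(\mathcal A)$, and a rate $\gamma\in(0,1]$.
> 1. Restrict each agent to the strategies $(1-\gamma)\psi+\gamma\nu$ with $\psi\in\Delta(\mathcal A)$.
> 2. Return a Nash equilibrium of the restricted game with means $\hat d$.

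The output exists by Nash's theorem. We make no claim about running time. Let $\hat u_i^\ell$ be (1) computed with $\hat d$.

**Lemma 1.** *The output $\varphi$ of Algorithm 1 satisfies $\mathrm{Gap}(\varphi)\le 2r\big(\gamma n+\max_{i,\ell}|\hat u_i^\ell-u_i^\ell|\big)$, where the maximum is evaluated at $\varphi$.*

*Proof.* Replacing a deviation $a$ by $(1-\gamma)a+\gamma\nu$ changes its true utility by at most $2\gamma rn$. The new deviation is unprofitable under $\hat d$. Its estimated utility and that of $\varphi_i$ each err by at most $r\max_\ell|\hat u_i^\ell-u_i^\ell|$. ∎

We also use the following standard facts, proved in Appendix A.

**Lemma 2.** *Let $S$ be a sum of independent Bernoulli variables with variance $\sigma^2$.*

1. *Its mass function is log-concave on an interval, and hence unimodal.*
2. *For every $s$, $\ \mathbb P(S=s)\le\min\{1,1/\sigma\}\le 2/(1+\sigma)$.*
3. *If $s$ is an integer and $\mathbb P(S\le s),\mathbb P(S\ge s)\ge\beta>0$, then $\mathbb P(S=s)\ge\beta^{3/2}/(6(1+\sigma))$.*

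## 4 Missing Coalition Sizes

Let $U_\ell$ be the set of sizes $\alpha\in\{2,\dots,n\}$ at which some pair of agents never shares coalition $\ell$ under $\rho$. The policy *misses at most $m$ sizes* if $|U_\ell|\le m$ for every $\ell$.

The *price of $m$ missing sizes* is the smallest worst-case expected gap of an algorithm that is given the exact distribution of a sample. The worst case ranges over all such policies and all $n$-agent games of overlap at most $r$. A lower bound on the price holds for every dataset size.

### 4.1 Pinning the Size of a Coalition

We build a two-coalition game $G(s_*,\theta)$ from an integer $s_*$ and a function $\theta:\{0,\dots,n-1\}\to[-1,1]$. It has a *probe* agent $0$, a group $A$ of $s_*$ agents, and a group $B$ of $n-1-s_*$ agents. Let
$$h_i(s)=\begin{cases}1,&s\le s_*\\-\frac13,&s>s_*\end{cases}\quad(i\in A),\qquad h_i(s)=\begin{cases}-1,&s\ge s_*\\ \frac13,&s<s_*\end{cases}\quad(i\in B).$$
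For distinct $i,j\in A\cup B$, set
$$f_{ij}(s)=\frac14\Big(h_i(s)+h_j(s)-\frac1{n-2}\sum_{l\in A\cup B}h_l(s)\Big)\in[-1,1].$$
The utilities are deterministic:
$$d^1_{ij}(s+1)=f_{ij}(s),\qquad d^2_{ij}(n-s)=-f_{ij}(s),\qquad d^1_{0j}(s+1)=\theta(s),\qquad d^2_{0j}\equiv0 .$$

Suppose $i\in A\cup B$ sees $s$ other agents in coalition 1. Up to an error of at most $1$ caused by the probe, her advantage from coalition 1 over coalition 2 is
$$\sum_{j\in (A\cup B)\setminus\{i\}}f_{ij}(s)=\frac{n-3}{4}\,h_i(s).\tag{2}$$
So $A$ is at home in coalition 1 but leaves if it is too large, and $B$ is at home in coalition 2 but moves if coalition 1 is too small. For large $n$, placing both groups at home and letting the probe best-respond is Nash stable.

Write $Z=S^1_{-0}$ and $\sigma^2=\mathrm{Var}\,Z$. The probe's expected advantage from coalition 1 is
$$\Delta_0=\mathbb E[Z\,\theta(Z)].\tag{3}$$

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge400$, $g\ge1$ and $|A|,|B|>120g$. For any $\theta$, every $g$-NS strategy of $G(s_*,\theta)$ satisfies*
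$$\sigma\le10\sqrt g,\qquad \mathbb P(Z=s_*+t)\ge\frac{c_0}{1+\sigma}\quad\text{for all integers }0\le t\le c_0(1+\sigma).\tag{4}$$

*Proof.* (*Sketch*) Unless $Z$ has a large atom at $s_*$, one group strongly prefers its home, so only $O(g)$ of its members leave in expectation. The other group cannot leave in much greater numbers without pushing $Z$ away from $s_*$. Appendix B gives the full proof. ∎

### 4.2 The Price for Mixed Strategies

**Theorem 1.** *For large $n$, any $r\ge1$ and $1\le m\le n$, the price of $m$ missing sizes for mixed strategies is*
$$\Theta\big(r\min\{n,(mn)^{2/3}\}\big).$$
*For $r=1$, the lower bound holds already in two-coalition games.*

*Proof.* (*Sketch*) Hide the sign of $\theta$ on $m$ consecutive values starting at $s_*$. By Lemma 3, a $g$-NS strategy visits them with probability $\Omega(\min\{1,m/\sqrt g\})$. The probe's regret then forces $g=\Omega(\min\{n,mn/\sqrt g\})$. Algorithm 1 with $\gamma=(m^2/n)^{1/3}$ matches this bound. See Appendix C. ∎

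**Remark 2.** For even $n$ and $m=r=1$, our policy covers every size except $n/2$. The instance thus belongs to the class in Theorem 2 of [1]. That class also includes policies that cover little beyond the neighborhood of one equilibrium. Our upper bound applies only through the total number of missing sizes.

### 4.3 Pure Strategies, Identical Agents and Lotteries

**Theorem 2.** *For large $n$, any $r\ge1$ and $1\le m\le n$, the price of $m$ missing sizes is:*

1. *$\Theta(rn)$ for pure strategies;*
2. *$\Theta(r\min\{n,m\sqrt n\})$ for mixed strategies when agents are identical;*
3. *$\Theta(r\sqrt{mn})$ for lotteries.*

*All three lower bounds hold with identical agents.*

*Proof.* (*Sketch*) Identical agents can all play the same strategy, provided they are optimistic about coalitions they rarely join and pessimistic about those they usually join. A lottery can draw the trembling rates publicly, which spreads a large coalition's size over order $\gamma n$ values instead of $\sqrt{\gamma n}$. The lower bounds hide either a block of sizes or the jumps of a sawtooth. See Appendix D. ∎

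Games with identical agents are congestion games and have pure Nash stable outcomes [13]. Item 1 is therefore caused by missing information alone.

## 5 Finite Datasets

### 5.1 The Window Coefficient

At accuracy $\varepsilon$, agents can spread a size over about $\sqrt\varepsilon$ values, and an $\varepsilon/n$ fraction of those values can be ignored. Accordingly, put
$$\eta=\varepsilon/n,\qquad w=\lceil\sqrt\varepsilon\,\rceil .$$
A *window* is a set of $w$ consecutive integers in $[\varepsilon,n-\varepsilon]$. Let $q_\ell$ be the law of $|C_\ell|$ under $\rho$. With $1/0=\infty$, the **window coefficient** is
$$c_{\rm win}(\rho,\varepsilon)=\max_{\ell}\ \max_{\text{windows }W}\ \min_{\substack{U\subseteq W\\|U|\le\eta w}}\ \frac1{w^2}\sum_{\alpha\in W\setminus U}\frac1{q_\ell(\alpha)}.\tag{5}$$
It depends only on the policy and the accuracy, and involves no unknown equilibrium. It lower-bounds the sample complexity of each individual policy.

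**Theorem 3.** *There is an absolute constant $c\in(0,1)$ such that the following holds for large $n$. Let $(n\log n)^{4/5}\le\varepsilon\le n/80$, let $\rho$ be any exploration policy for two-coalition games, and let*
$$M\le c\cdot c_{\rm win}(\rho,\varepsilon)\,n^2/\varepsilon^2 .$$
*For every algorithm that outputs a mixed strategy, even one that knows $\rho$, there is a two-coalition game with deterministic utilities on which its gap exceeds $c\varepsilon$ with probability at least $1/160$.*

*If utilities may instead be random and dependent within a sample, the conclusion holds for all $\log n\le\varepsilon\le n/80$.*

*Proof.* (*Sketch*) We hide a weak signal for the probe in the worst window. The learner can choose the spread of $Z$, so we pin $Z$ at a point from which the signal has a large average at every scale. We mask the signal with random signs that are fixed in advance. A maximal inequality shows that the learner cannot exploit the few signs it observes. See Appendix E. ∎

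### 5.2 Algorithm 1 under Window Coverage

**Theorem 4.** *Consider any game with $k$ candidate coalitions and overlap $r$. Let $\rho$ be exchangeable with known size laws $q_\ell$, let $\log n\le\varepsilon\le n/(40k)$, and let $\delta\in(0,1)$. If*
$$M\ge c_{\rm win}(\rho,\varepsilon)\,\frac{n^2}{\varepsilon^2}\,\log\frac{kn^4}{\delta},$$
*then Algorithm 1, with the inputs specified in Appendix F, has gap at most $200kr\varepsilon$ with probability at least $1-\delta$.*

*Proof.* (*Sketch*) Truncated importance weighting may be inaccurate at individual sizes, but it is accurate for sums over intervals. By Lemma 2, every size distribution is a mixture of uniform distributions on intervals. A union bound over intervals therefore controls all trembling strategies at once. See Appendix F. ∎

For two-coalition games, the *size-uniform* policy draws $|C_1|$ uniformly from $\{0,\dots,n\}$ and then draws its members uniformly.

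**Corollary 1.** *There is an absolute constant $c'>0$ such that the following holds for large $n$ and $(n\log n)^{4/5}\le g\le c'n$. To learn a $g$-NS strategy of every two-coalition game with probability $0.999$, given the exploration policy:*

1. *$O(n^3g^{-5/2}\log n)$ samples suffice under the size-uniform policy;*
2. *$\Omega(n^3g^{-5/2})$ samples are necessary under every policy;*
3. *$e^{\Omega(n)}$ samples are necessary if joint actions are drawn uniformly.*

The proof is in Appendix F.1.

**Remark 3.** The exponent $5/2$ does not contradict an $\varepsilon^{-2}$ rate, such as the one stated in [1], for fixed $n$ and $\varepsilon\to0$. In our regime, higher accuracy also narrows the window over which observations can be pooled.

## 6 Conclusions and Future Work

We determined the price of missing coalition sizes, up to constants, for pure strategies, mixed strategies and lotteries. For two coalitions, known exchangeable policies and moderate accuracies, we also showed that coverage of windows governs the sample complexity.

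Three questions remain open. Below accuracy $(n\log n)^{4/5}$, our matching lower bound uses dependent noise, and independent noise may permit faster learning. Theorem 4 uses the size laws of the policy, and the results of [12] suggest that this knowledge matters. Finally, we have not determined the optimal dependence of the sample complexity on $k$.

## A Proof of Lemma 2

The generating polynomial of $S$ has only real, non-positive roots, so Newton's inequalities give item 1.

For $|t|\le\pi$ we have $|\mathbb Ee^{\mathrm itS}|\le e^{-2\sigma^2\sin^2(t/2)}\le e^{-2\sigma^2t^2/\pi^2}$. Fourier inversion gives $\mathbb P(S=s)\le\sqrt{\pi/8}/\sigma$, which proves item 2.

For item 3, unimodality implies that on one of the half-lines $(-\infty,s]$ and $[s,\infty)$ the mass function is largest at $s$. By Chebyshev's inequality, this half-line has mass at least $\beta/2$ within distance $\sigma\sqrt{2/\beta}$ of the mean. That range contains at most $3(1+\sigma)/\sqrt\beta$ integers. ∎

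## B Proof of Lemma 3

Let $y_i$ be the probability that $i\in A\cup B$ is away from home. Let $Y_A,Y_B$ count the agents of each group who are away, so that $Z=s_*+Y_B-Y_A$. Put $\pi_i=\mathbb P(S^1_{-i}>s_*)$ for $i\in A$ and $\pi_i=\mathbb P(S^1_{-i}<s_*)$ for $i\in B$.

By (2), agent $i$'s expected advantage from being at home is within $1$ of $\frac{n-3}4(1-\frac43\pi_i)$. It is at least $n/40$ if $\pi_i<2/3$, and at most $-n/40$ if $\pi_i>5/6$. Set $\bar y=40g/n<1/2$. Since the gap is at most $g$,
$$y_i>\bar y\ \Rightarrow\ \pi_i\ge\tfrac23,\qquad\quad y_i<1-\bar y\ \Rightarrow\ \pi_i\le\tfrac56.\tag{6}$$
Since $|S^1_{-i}-Z|\le1$, we also have
$$\begin{aligned}\mathbb P(Z\ge s_*+2)&\le\pi_i\le\mathbb P(Z\ge s_*)&&(i\in A),\\ \mathbb P(Z\le s_*-2)&\le\pi_i\le\mathbb P(Z\le s_*)&&(i\in B).\end{aligned}\tag{7}$$

We claim that $\sigma\le10\sqrt g$, and that both $\mathbb P(Z\le s_*)$ and $\mathbb P(Z\ge s_*)$ are at least $\beta=e^{-576}$.

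If $\mathbb P(Z=s_*)\ge1/3$, then $\sigma\le3$ by Lemma 2(2), and the claim holds. Otherwise the two tail probabilities sum to less than $4/3$. Relations (6) and (7) are symmetric under exchanging the groups and reflecting about $s_*$, so we may assume $\mathbb P(Z\le s_*)<2/3$. Then $\mathbb P(Z\ge s_*)>1/3$. Moreover, every $i\in B$ has $y_i\le\bar y$, and so $\mathbb EY_B\le40g$.

Chebyshev's inequality gives $\mathbb EY_A-\mathbb EY_B=s_*-\mathbb EZ\le2\sigma$. Hence
$$\sigma^2\le\mathbb EY_A+\mathbb EY_B\le80g+2\sigma .$$
It follows that $\sigma\le10\sqrt g$ and $\mathbb EY_A\le60g$. As $|A|>120g$, some $i\in A$ has $y_i<1/2$. By (6) and (7), $\mathbb P(Z\le s_*+1)\ge1/6$.

If $\sigma\ge12$, Lemma 2(2) now gives $\mathbb P(Z\le s_*)\ge1/12$. If $\sigma<12$, we use $y_i\le1/2$ on $B$ to get
$$\mathbb P(Z\le s_*)\ge\mathbb P(Y_B=0)\ge\exp\Big(-2\sum_{i\in B}y_i\Big)\ge e^{-4\sigma^2}\ge\beta .$$
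This proves the claim.

For an integer $0\le t\le\beta(1+\sigma)/4$, Lemma 2(2) gives $\mathbb P(Z\ge s_*+t)\ge\beta/2$. Also $\mathbb P(Z\le s_*+t)\ge\beta$. Lemma 2(3) yields (4) with $c_0=(\beta/2)^{3/2}/6$. ∎

## C Proof of Theorem 1

**Upper bound.** Assume $m\le\sqrt n$, since otherwise the trivial bound $2rn$ suffices. Set $\hat d^\ell_{ij}(\alpha)=0$ for $\alpha\in U_\ell$, and use the true means elsewhere. By (1),
$$|\hat u_i^\ell-u_i^\ell|\le R_i^\ell:=\sum_{j\ne i}p_j^\ell\ \mathbb P(S^\ell_{-ij}+2\in U_\ell).\tag{8}$$
Run Algorithm 1 with $\nu$ uniform on $\{a',a''\}$ and $\gamma=(m^2/n)^{1/3}$. Then $p_j^\ell\le1-\gamma/2$ for all $j,\ell$.

Let $\mu=\sum_{j\ne i}p_j^\ell$. If $\mu\le2$, then $R_i^\ell\le2$. Otherwise $\mathrm{Var}\,S^\ell_{-ij}\ge\gamma(\mu-1)/2\ge\gamma\mu/4$, and Lemma 2(2) gives $R_i^\ell\le2m\sqrt{\mu/\gamma}$. In both cases $R_i^\ell\le2(mn)^{2/3}$. By Lemma 1, the gap is at most $6r(mn)^{2/3}$.

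**Lower bound.** It suffices to treat two-coalition games. Indeed, replacing each coalition by $r$ copies, with actions $\{1,\dots,r\}$ and $\{r+1,\dots,2r\}$, multiplies every gap by $r$ and reveals nothing new. The price is monotone in $m$, so we may also assume $m\le\sqrt n$.

Let $s_*=\lfloor n/2\rfloor-1$ and $T=\{s_*,\dots,s_*+m-1\}$. Let $\rho$ be uniform on the joint actions with $|C_1|-1\notin T$. It misses $m$ sizes, and the games $G(s_*,\mathbf 1_T)$ and $G(s_*,-\mathbf 1_T)$ generate identical data.

Put $g=c(mn)^{2/3}$ for a small constant $c$. For large $n$, the hypotheses of Lemma 3 hold. Suppose some strategy is $g$-NS in both games. Then
$$\mathbb P(Z\in T)\ge\frac{c_0}{1+\sigma}\min\{m,c_0(1+\sigma)\}\ge c_0^2\min\Big\{1,\frac m{11\sqrt g}\Big\}.$$
By (3), the probe gains $(1-p_0^1)\,\mathbb E[Z\mathbf 1_T(Z)]$ by moving to coalition 1 in the first game. She gains $p_0^1\,\mathbb E[Z\mathbf 1_T(Z)]$ by moving to coalition 2 in the second. Adding the two gains gives
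$$2g\ge\frac n3\,\mathbb P(Z\in T)\ge\frac{c_0^2}{33}\min\Big\{n,\frac{mn}{\sqrt g}\Big\}.$$
This is false for small $c$, because $g\le cn$ and $g^{3/2}=c^{3/2}mn$. So every output has gap above $g$ in one of the games, and every algorithm has expected gap at least $g/2$ in one of them. ∎

## D Proof of Theorem 2

### D.1 Upper Bounds

Item 1 is the trivial bound. For the other items we use the estimates and the quantities $R_i^\ell$ of (8).

**Identical agents.** Let everyone play the same strategy $\psi$, and drop the agent indices. Define
$$\tilde u^\ell=\hat u^\ell+(1-2p^\ell)R^\ell ,$$
which is continuous in $\psi$. By Kakutani's theorem, some $\psi$ is supported on actions that maximize $\sum_{\ell\in a}\tilde u^\ell(\psi)$. By (8),
$$-2(1-p^\ell)R^\ell\le u^\ell-\tilde u^\ell\le2p^\ell R^\ell .$$
The gain from deviating to $a$ is therefore
$$\sum_\ell(\mathbf 1_{\ell\in a}-p^\ell)u^\ell\le\sum_\ell(\mathbf 1_{\ell\in a}-p^\ell)(u^\ell-\tilde u^\ell)\le\sum_\ell2p^\ell(1-p^\ell)R^\ell .$$
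For $0<p^\ell<1$, Lemma 2(2) gives $R^\ell\le(n-1)p^\ell m/\sqrt{(n-2)p^\ell(1-p^\ell)}$. So each summand is at most $2p^\ell m\sqrt n$. Since $\sum_\ell p^\ell\le r$, the gap is at most $2rm\sqrt n$.

**Lotteries.** Let $\gamma=\frac12\sqrt{m/n}$. Draw $\gamma_1,\gamma_2$ independently and uniformly from $[0,\gamma]$. Given these common rates, each agent $j$ independently plays
$$(1-\gamma_1-\gamma_2)\psi_j+\gamma_1a'+\gamma_2a''.$$
Choose $(\psi_j)_j$ so that each $\psi_i$ is a best response under $\hat d$ to the others' resulting play. These payoffs are multilinear in $(\psi_j)_j$, so Nash's theorem applies. As in Lemma 1, the gap is at most $2r(\gamma n+\max_{i,\ell}\mathbb ER_i^\ell)$, where the expectation is over the rates.

Fix $i$ and $\ell$, and assume by symmetry that $\ell\notin a'$. Let $x_j$ be the probability that $\psi_j$ joins $\ell$. Then $p_j^\ell\le x_j+\gamma$ and $\partial p_j^\ell/\partial\gamma_1=-x_j$. Moreover,
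$$\frac{\partial}{\partial p_j^\ell}\mathbb P(S^\ell_{-i}\ge\alpha-1)=\mathbb P(S^\ell_{-ij}=\alpha-2).$$
Therefore
$$R_i^\ell\le\gamma n-\sum_{\alpha\in U_\ell}\frac{\partial}{\partial\gamma_1}\mathbb P(S^\ell_{-i}\ge\alpha-1).$$
Averaging over the rates gives $\mathbb ER_i^\ell\le\gamma n+m/\gamma$. The gap is at most $6r\sqrt{mn}$.

### D.2 Lower Bounds

As in Appendix C, two-coalition games suffice. Let $T=\{t_1<\dots<t_m\}$ be a set of integers in $[n/4,n-1]$. Let $f:\mathbb Z\to[-1,1]$ vanish on $T$. Put $f^\pm=f\pm\mathbf 1_T$ and $\lambda=(n-1)/4$. Define games $G^\pm$ with identical agents and deterministic utilities by
$$d^1(s+1)=\begin{cases}f(s)/4,&s\notin T\\ \pm\lambda/s,&s\in T,\end{cases}\qquad d^2(n-s)=-f(s)/4 .$$
An agent who sees $s$ others in coalition 1 has advantage $\lambda f^\pm(s)$ from joining it. Let $\rho$ be uniform on the joint actions with $|C_1|-1\notin T$. It misses $m$ sizes and gives identical data in both games. So it suffices to bound the sum of the two gaps for every admissible output.

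Write $S=|C_1|$. Average over the agents the gain from always choosing coalition 1 in $G^+$, and the gain from always choosing coalition 2 in $G^-$. For any lottery, this gives
$$\mathrm{Gap}^++\mathrm{Gap}^-\ge\frac\lambda n\,\mathbb EF(S),\qquad F(s)=(n-s)f^+(s)-sf^-(s-1).\tag{9}$$

**Lotteries.** By monotonicity, assume $m\le n/64$. Put
$$D=\Big\lfloor\tfrac18\sqrt{n/m}\Big\rfloor,\qquad t_j=\lfloor n/2\rfloor+2D(2j-m-1),\qquad L=D(2m-1).$$
For $t_1-D\le s\le t_m+D$, let $t$ be a nearest point of $T$ and set
$$f(s)=\mathrm{sign}(t-s)\Big(1-\frac{|s-t|}{2D}\Big).$$
Set $f=1/2$ to the left of this range and $f=-1/2$ to its right.

If $t_1-D<s\le t_m+D$, then $f^+(s)-f^-(s-1)=1/(2D)$ and $|s-n/2|\le L$. Hence
$$F(s)\ge\frac n{4D}-2L\ge\sqrt{mn}.$$
For all other $s$, we have $F(s)=|s-n/2|\ge L\ge\sqrt{mn}/16$. Now (9) proves item 3.

**Pure and mixed strategies.** Assume $m\le\sqrt n$. Let $T$ consist of $m$ consecutive integers starting at $t_1=\lfloor n/2\rfloor$. Let $f=1$ below $T$ and $f=-1$ above it. Consider any mixed strategy.

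If $\mathbb P(S\le t_1)\ge0.9$, every agent has expected advantage at least $0.8\lambda$ from coalition 1 in $G^+$. Since $\mathbb ES\le0.55n$, some agent chooses coalition 2 with probability at least $0.45$. Thus $\mathrm{Gap}^+\ge\lambda/3$. Likewise, $\mathbb P(S>t_m)\ge0.9$ implies $\mathrm{Gap}^-\ge\lambda/3$. For $m=1$, every pure strategy falls into one of these two cases, which proves item 1.

In the remaining case, either $\mathbb P(t_1<S\le t_m)\ge0.05$, or both $\mathbb P(S\le t_1)$ and $\mathbb P(S>t_m)$ are at least $0.05$. Using Lemma 2(3) for the second alternative, we get
$$\mathbb P(t_1<S\le t_m)=\Omega\big((m-1)/\sqrt n\big).$$
Here $F\ge0$ everywhere, and $F=n$ on $(t_1,t_m]$. So (9) proves item 2 for $m\ge2$. For $m=1$ it follows from item 3. ∎

## E Proof of Theorem 3

Let $W$ attain the maximum in (5). The two sizes sum to $n$, so after renaming the coalitions we may assume that $\ell=1$ and that the center of $W$ is at least $n/2$. Put
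$$I=W-1,\qquad q(s)=q_1(s+1),\qquad \tau=\eta w,\qquad Q=w^2c_{\rm win}.$$
Then $M\le cQ/\tau^2$, and every $s\in I$ satisfies $n/3\le s\le n-1-\varepsilon$. The constant $c$ will be small in terms of $c_0$.

**Step 1: a signal that is hard to detect.** We construct $x:I\to[0,1]$ with
$$\sum_sx(s)=\tau,\qquad Mq(s)x(s)\le c/\tau\quad\text{for all }s.\tag{10}$$
Order $I$ by increasing $q$. Then $Q$ is the sum of $1/q$ over all but the first $\lfloor\tau\rfloor$ points. If all these remaining points have $q>\tau/Q$, put $x=\tau/(Qq)$ on them. Otherwise put $x=\tau/(\lfloor\tau\rfloor+1)$ on the first $\lfloor\tau\rfloor+1$ points. Set $x=0$ elsewhere. In both cases $qx\le\tau/Q$, which gives (10). This includes the case $Q=\infty$.

Now reset to zero all values of $x$ below $\eta/2$. The remaining sum is at least $\tau/2$. Extend $x$ by zero outside $I$.

**Step 2: a point that sees the signal at every scale.** We use a discrete form of Riesz's rising sun argument. Let $s_*\in I$ minimize
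$$H(s)=\sum_{\min I\le t<s}\big(x(t)-\eta/4\big)$$
over $I$. If $\max I<s\le s_*+w$, then $H(s)\ge\tau/2-2w\eta/4=0\ge H(s_*)$. Together with minimality, this gives
$$\sum_{t=0}^{h-1}x(s_*+t)\ge\frac{\eta h}4\qquad\text{for all }1\le h\le w.\tag{11}$$
In particular, $x(s_*)>0$. List the points $s\ge s_*$ with $x(s)>0$ as $s_*=s_1<\dots<s_K$, and write $x_j=x(s_j)$.

**Step 3: a random game.** Draw a uniform sign $z$. Given $z$, draw independent signs $\theta(s_j)$ with means $zx_j/2$, and set $\theta=0$ elsewhere. The game is $G(s_*,\theta)$. For small $c$ and large $n$, Lemma 3 applies with $g=c\varepsilon$.

Let $O$ be the set of indices $j$ such that some sample has $|C_1|=s_j+1$. We reveal the sampled joint actions and $(\theta(s_j))_{j\in O}$, which together determine the dataset. Since $\eta\tau\ge\varepsilon^{5/2}/n^2\ge\log^2n$, (10) gives
$$\mathbb P(j\in O)\le Mq(s_j)\le\frac{2c}{\eta\tau}\le\frac{2c}{\log^2n}.\tag{12}$$

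The Kullback–Leibler divergence between signs with means $x_j/2$ and $-x_j/2$ is at most $2x_j^2$. So the divergence between the laws of the revealed information under $z=1$ and $z=-1$ is at most
$$2\sum_jMq(s_j)x_j^2\le2c.\tag{13}$$
Call the output *wrong* if $z(p_0^1-1/2)\le0$. By Pinsker's inequality, this has probability at least $(1-\sqrt c)/2\ge0.4$. When the output is wrong, its gap is at least $z\Delta_0/2$.

**Step 4: few signs are observed.** Put $\zeta_j=z\theta(s_j)-x_j/2$. These variables are independent of each other and of $(z,O)$. They have mean zero, variance in $[3/4,1]$, and absolute value at most $3/2$. Let $\kappa=c_0/140$. Call the outcome *regular* if
$$\sum_{j\in O}\frac1j<\frac12\qquad\text{and}\qquad\Big|\sum_{j\in O,\,j\le t}\zeta_j\Big|\le\kappa\sqrt{\frac t{\log n}}\quad\text{for all }t\le K.\tag{14}$$

For large $n$ we have $\sum_{j\le K}1/j\le\log n$. So (12) gives $\mathbb E\sum_{j\in O}1/j\le2c/\log n$, and the first condition fails with probability at most $4c$.

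The Hájek–Rényi inequality [14] states that independent centered variables $X_j$ satisfy, for every $v>0$,
$$\mathbb P\Big(\max_t\frac{|X_1+\dots+X_t|}{\sqrt t}\ge v\Big)\le\frac1{v^2}\sum_j\frac{\mathbb EX_j^2}j .$$
Applied conditionally on $O$, it shows that the second condition fails with probability at most $2c/\kappa^2$. For small $c$, the outcome is therefore both wrong and regular with probability at least $0.3$.

**Step 5: the probe's regret.** Condition on $z$, the revealed information and the algorithm's randomness, and suppose the outcome is wrong and regular. The output is now fixed, while the $\zeta_j$ with $j\notin O$ keep their original law.

If the output violates (4), its gap exceeds $g$ by Lemma 3. So assume (4), and put $\omega_j=s_j\mathbb P(Z=s_j)$. By (3),
$$z\Delta_0=\frac12\sum_j\omega_jx_j+\sum_{j\in O}\omega_j\zeta_j+\sum_{j\notin O}\omega_j\zeta_j.\tag{15}$$

*The first term.* Let $h=\lceil c_0(1+\sigma)\rceil$. For small $c$, (4) gives $h\le w$. By (4) and (11), the first term is at least
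$$\frac12\cdot\frac n3\cdot\frac{c_0}{1+\sigma}\cdot\frac{\eta h}4\ge\frac{c_0^2\varepsilon}{24}.$$

*The second term.* The function $s\,\mathbb P(Z=s)$ is log-concave, so $\omega$ is unimodal. By (4) and Lemma 2(2), $\omega_1\ge(c_0/6)\max_j\omega_j$. Let $\bar\omega_j=\max_{l\ge j}\omega_l$. Then $(c_0/6)\bar\omega\le\omega\le\bar\omega$, and both $\bar\omega$ and $\bar\omega-\omega$ are non-negative and non-increasing.

For any non-negative non-increasing sequence $v$, summation by parts, (14) and the Cauchy–Schwarz inequality give
$$\Big|\sum_{j\in O}v_j\zeta_j\Big|\le\frac\kappa{\sqrt{\log n}}\sum_{t\le K}v_t\big(\sqrt t-\sqrt{t-1}\big)\le\kappa\|v\|_2 .$$
Hence the second term has absolute value at most $2\kappa\|\bar\omega\|_2$.

*The third term.* Call it $X$. By (14), at least half of every initial segment of indices lies outside $O$. As $\bar\omega$ is non-increasing, $\sum_{j\notin O}\bar\omega_j^2\ge\|\bar\omega\|_2^2/2$. Thus
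$$\mathbb EX^2\ge\tfrac38(c_0/6)^2\|\bar\omega\|_2^2 .$$
Each $\zeta_j$ satisfies $\mathbb E\zeta_j^4\le3(\mathbb E\zeta_j^2)^2$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E\max\{X,0\}=\frac12\mathbb E|X|\ge\sqrt{\mathbb EX^2/12}$. By the Paley–Zygmund inequality, with probability at least $1/48$,
$$X\ge\sqrt{\mathbb EX^2/48}\ge\frac{c_0}{70}\|\bar\omega\|_2=2\kappa\|\bar\omega\|_2 .$$

On this event, (15) is at least $c_0^2\varepsilon/24$. The gap is then at least $c_0^2\varepsilon/48>c\varepsilon$. Overall, the gap exceeds $c\varepsilon$ with probability at least $0.3/48=1/160$. By averaging, the same holds for some fixed $\theta$.

**Dependent noise.** Redraw the signs $\theta(s_j)$ independently in each sample, using the same sign for all pairs that contain the probe. The means are now those of $G(s_*,\theta)$ with $\theta(s_j)=zx_j/2$. The bound (13) still holds, and (15) reduces to its first term. Neither (12) nor Step 4 is needed. The only remaining lower restriction on $\varepsilon$ is $c\varepsilon\ge1$, which holds for $\varepsilon\ge\log n$ and large $n$. ∎

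## F Proof of Theorem 4

**The inputs.** Set $\gamma=40k\eta$. To draw from $\nu$, choose $\ell$ uniformly and then choose, with equal probability, a fixed action that contains $\ell$ or one that avoids it. Every restricted strategy then has
$$20\eta\le p_j^\ell\le1-20\eta.\tag{16}$$

Fix $\ell$ and a pair $i,j$, and put $L=\log(kn^4/\delta)$. By exchangeability, this pair is observed in coalition $\ell$ at size $\alpha$ with probability
$$\pi(\alpha)=q_\ell(\alpha)\frac{\alpha(\alpha-1)}{n(n-1)}.$$
Cover the integers in $[\varepsilon,n-2\varepsilon]$ by consecutive disjoint windows, which is possible since $w\le\varepsilon$. For each such window $W$, let $U$ attain the minimum in (5), and let $b_W=\varepsilon w/\min W$. Then $\eta w\le b_W\le w$. On $W$ we have $\pi(\alpha)\ge q_\ell(\alpha)(\min W)^2/(2n^2)$, so the hypothesis on $M$ gives
$$\sum_{\alpha\in W\setminus U}\frac L{M\pi(\alpha)}\le2b_W^2.\tag{17}$$

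Discard the sizes in $U$ and those with $L/(M\pi(\alpha))>b_W$. By (17), at most $3b_W$ sizes of $W$ are discarded. At a retained size, let $\hat d_{ij}^\ell(\alpha)$ be the sum of the pair's observed utilities at that size, divided by $M\pi(\alpha)$. Set every other estimate to zero. Write $\xi(\alpha)=\hat d_{ij}^\ell(\alpha)-d_{ij}^\ell(\alpha)$.

**Errors on intervals.** For an interval $J\subseteq W$, the sum of the estimates over $J$ is an average of $M$ independent variables. Each has absolute value at most $Mb_W/L$ and, by (17), second moment at most $2Mb_W^2/L$. Bernstein's inequality bounds the probability of a deviation above $3b_W$ by $2e^{-9L/8}$. The bias is at most $3b_W$. A union bound shows that, with probability at least $1-\delta$,
$$\Big|\sum_{\alpha\in J}\xi(\alpha)\Big|\le6b_W\tag{18}$$
for all $\ell,i,j$, all windows $W$ of the cover, and all intervals $J\subseteq W$. We work on this event.

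**Errors on strategies.** Fix any mixed strategy that satisfies (16). Let $\mu=\sum_lp_l^\ell\ge20\varepsilon$, and let $P$ be the mass function of $S^\ell_{-ij}+2$. Its variance is at least $8\varepsilon\ge w^2$, so $\max P\le1/w$.

The superlevel sets of $P$ are intervals. Integrating (18) over the level gives
$$\Big|\sum_{\alpha\in W}P(\alpha)\xi(\alpha)\Big|\le6b_W\max_WP .$$
We also have $\sum_W\max_WP\le4/w$. To see this, bound the window closest to a mode and its two neighbors by $1/w$ each. On any other window, $P$ is at most its average over the adjacent window nearer that mode, and these averages sum to at most $1/w$.

The windows with $\min W\ge\mu/4$ have $b_W\le4\varepsilon w/\mu$. Together they contribute at most $96\varepsilon/\mu$ to $|\sum_\alpha P(\alpha)\xi(\alpha)|$.

Every size outside these windows is at most $\mu/2$ or exceeds $n-2\varepsilon$. In the first case $S^\ell_{-ij}$ is at most half its mean, and in the second case $n-2-S^\ell_{-ij}$ is at most half its mean. Both means are at least $16\varepsilon$. By Chernoff's bound, these sizes have total probability at most $2e^{-2\varepsilon}\le2/n^2$. Since $|\xi(\alpha)|\le6w\le n$, they contribute at most $2/n$.

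Multiplying by $p_j^\ell$ and summing over $j$ in (1) gives $|\hat u_i^\ell-u_i^\ell|\le96\varepsilon+2\le97\varepsilon$. By Lemma 1 and $k\ge2$, the gap is at most $2r(40k+97)\varepsilon\le200kr\varepsilon$. ∎

### F.1 Proof of Corollary 1

The size-uniform policy has $c_{\rm win}\le(n+1)/w$. Theorem 4 with $\varepsilon=g/400$ gives item 1.

For the other items, take $c'=c/80$ and apply Theorem 3 with $\varepsilon=g/c$. There are at least $n/(2w)$ disjoint windows, so under any policy one of them has mass at most $2w/n$. At least $w/2$ of its points remain after $U$ is removed. The Cauchy–Schwarz inequality gives
$$c_{\rm win}\ge\frac1{w^2}\cdot\frac{(w/2)^2}{2w/n}=\frac n{8w},$$
which proves item 2.

Under uniform joint actions, Hoeffding's inequality gives $q_1(\alpha)\le e^{-n/18}$ for $\alpha\le n/3$. The window starting at $\lceil n/4\rceil$ then shows that $c_{\rm win}\ge e^{n/18}/(2w)$, which proves item 3. ∎
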